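# Optimal Acceleration Beyond Convexity Without Knowing the Quasar Constant, the Smoothness or the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGradNorm minimizes smooth $\gamma$-quasar convex functions without knowing $\gamma$, the smoothness $L$ or the noise level $\sigma$, but it is not accelerated. Its accelerated variants have been analyzed only under convexity, and accelerated methods for quasar convex functions need either $\gamma$ or exact minimization over subspaces. We show that acceleration and adaptivity are compatible. Given only a bound $R$ on the distance to a minimizer, our method reaches expected error $O\big(LR^2/(\gamma T)^2+\sigma R/(\gamma\sqrt T)\big)$ after $T$ stochastic gradients. It uses no function values, assumes only bounded variance and loses no logarithmic factor. We prove a matching lower bound for randomized algorithms that know every parameter, so adapting to $\gamma$, $L$ and $\sigma$ together costs only an absolute constant. Finally, we show that the input $R$ can be dropped when gradients are exact, and cannot be dropped when only the variance is bounded.

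## 1 Introduction

Adaptive methods such as AdaGrad (Duchi et al., 2011) choose their step sizes from the gradients they observe. Liu, Nguyen, Ene and Nguyen (2023) showed that their guarantees on the function value extend beyond convexity. On $\gamma$-quasar convex functions over $\mathbb R^d$, AdaGradNorm has error $O(1/T)$ with exact gradients and $\widetilde O(1/T+\sigma/\sqrt T)$ under sub-Weibull noise, and it is never told $\gamma$, $L$ or $\sigma$. The same paper obtains the accelerated rate $O(1/T^2)$, but only for convex functions and exact gradients.

Acceleration under quasar convexity is possible when $\gamma$ is known (Hinder et al., 2020). However, $\gamma$ is a particularly hard parameter to supply. It is defined through the unknown minimizer and the unknown optimal value, so there is no local test for it comparable to backtracking for $L$.

This leaves the question of whether one method can be accelerated, robust to noise and adaptive on this class. A grid search divides the budget among an unbounded number of guesses and therefore loses logarithmic factors. In related problems such losses are unavoidable (Carmon and Hinder, 2024).

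### 1.1 Our Contribution

First, we give an anytime method whose only input is $R$ and whose expected error is
$$O\left(\frac{LR^2}{\gamma^2T^2}+\frac{\sigma R}{\gamma\sqrt T}\right)$$
(Theorem 3.1). The same method adapts to Hölder smoothness. To our knowledge, no method with this rate was known that is free of $\gamma$ and uses only gradient queries, even without noise.

Second, we show that no randomized algorithm does better, even when it knows $\gamma$, $L$ and $\sigma$ (Theorem 4.1).

Third, we examine the remaining input. With exact gradients, $R$ can be replaced by an arbitrary scale, at an explicit polynomial cost in the constant (Theorem 5.1). With noise of unknown finite variance this is impossible (Proposition 5.2).

### 1.2 Related Work

**Adaptive methods.** For convex functions, the optimal stochastic rate is due to Lan (2012). Levy et al. (2018) and Kavis et al. (2019) obtain it without $L$ and $\sigma$, the former up to a logarithm, given a diameter bound. Kreisler et al. (2024) and Ji and Lan (2026) reduce the required knowledge further under other assumptions on the noise. All of these analyses use convexity between iterates, which quasar convexity does not provide. Limits on adapting to an unknown distance are proved by Attia and Koren (2024), Khaled and Jin (2024), and Carmon and Hinder (2024).

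**Acceleration beyond convexity.** Quasar convexity arises in learning linear dynamical systems (Hardt et al., 2018). Guminov et al. (2023) accelerate without $\gamma$, but minimize exactly over a subspace in every iteration. Hinder et al. (2020) use $\gamma$, function values and a binary search, and prove a lower bound for deterministic methods that is tight up to a logarithm. Fu et al. (2023) give stochastic versions that use $\gamma$. Wang and Wibisono (2023) remove the binary search through the random times of Even et al. (2021), using $\gamma$ and $L$. That approach is developed further by Hermant et al. (2025) and Gbaguidi and Hermant (2026).

**Borrowed tools.** Our iteration couples two sequences as in Auslender and Teboulle (2006), and mixes them for an exponential time as in Wang and Wibisono (2023). Estimating a change in function value by a gradient at a random point follows Cutkosky et al. (2023) and Zhang and Cutkosky (2024). Backtracking with an additive tolerance follows Nesterov (2015), and counting noisy successes against failures is familiar from stochastic line search (Paquette and Scheinberg, 2020). Our certificates are a form of those of Nemirovski et al. (2010). The new ingredients are a limit on the step length that makes backtracking safe without convexity, and a concave potential showing that this limit is seldom active.

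## 2 Preliminaries

We minimize a continuously differentiable $F:\mathbb R^d\to\mathbb R$ that has a minimizer $x^*$, starting from the origin. We write $f=F-F(x^*)$, $a^+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The notation $a\lesssim b$ means $a\le Cb$, where $C$ always denotes an absolute constant. We use the following assumptions.

**1. $\gamma$-quasar convexity:** for some $\gamma\in(0,1]$ and all $x$, $\langle\nabla F(x),x-x^*\rangle\ge\gamma f(x)$.

**2. $(L,M)$-smoothness:** for all $x,y$, $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|+M$.

**2'. $L$-smoothness:** Assumption 2 holds with $M=0$.

**3. Unbiased oracle:** conditionally on the past, a query at $x$ returns $\widehat\nabla F(x)$ with mean $\nabla F(x)$.

**4. Bounded variance:** conditionally on the past, $\mathbb E\|\widehat\nabla F(x)-\nabla F(x)\|^2\le\sigma^2$.

Assumption 1 is the one used by Liu et al. (2023), and Assumption 4 is weaker than their noise condition. Assumption 2' is the usual Lipschitz condition on the gradient, which is stronger than their one-sided condition. The constant $M$ lets us treat Hölder smoothness at the same time. Since $\nabla F(x^*)=0$, Assumption 2 gives
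$$f(x)\le L\|x-x^*\|^2+M\|x-x^*\|.\tag{1}$$

## 3 Adaptive acceleration on $\mathbb R^d$ under $\gamma$-quasar convexity

**Theorem 3.1.** Suppose Assumptions 1–4 hold and $\|x^*\|\le R$. Algorithm 3, whose only input is $R$, produces for every $T\ge1$ a point $\hat x_T$ using at most $T$ queries, with $\|\hat x_T\|\lesssim R$ and
$$\mathbb E\,f(\hat x_T)\lesssim\frac{LR^2}{\gamma^2T^2}+\frac{(\sigma+M)R}{\gamma\sqrt T}.$$

**Corollary 3.2.** If Assumption 2 is replaced by $\|\nabla F(x)-\nabla F(y)\|\le L_\nu\|x-y\|^\nu$ for some $\nu\in[0,1]$, the same algorithm satisfies
$$\mathbb E\,f(\hat x_T)\lesssim\frac{L_\nu R^{1+\nu}}{\gamma^{1+\nu}\,T^{(1+3\nu)/2}}+\frac{\sigma R}{\gamma\sqrt T}.$$

*Proof.* For every $h>0$, Assumption 2 holds with $L=L_\nu h^{\nu-1}$ and $M=L_\nu h^\nu$. Take $h=R/(\gamma T^{3/2})$. ∎

Replacing $F(x)$ by $F(Rx)$, we assume $R=1$ in the rest of this section. The method uses absolute constants $B\ge2$, $A\in\mathbb N$ and $\Lambda$, fixed in this order in the proof of Proposition 3.4.

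### 3.1 Certificates

We measure progress by a quantity that bounds $\gamma f$ and can be estimated without $\gamma$.

A *certificate* is a list $S$ of $m\ge1$ pairs $(x_i,w_i)$ such that $0<w_i\le1$, $w_i\|x_i\|\le B+1$, and at least $m/4$ of the weights equal $1$. Points of weight $1$ are called *full*. Define
$$a(S)=\frac1m\sum_iw_i\langle\nabla F(x_i),x_i\rangle,\qquad b(S)=\Big\|\frac1m\sum_iw_i\nabla F(x_i)\Big\|,\qquad \mathrm{Gap}(S)=a(S)+b(S).$$
For $N\ge m$, the *$N$-estimate* of $\mathrm{Gap}(S)$ replaces each $\nabla F(x_i)$ by the mean of $\lceil N/m\rceil$ fresh samples. It uses at most $2N$ queries.

**Lemma 3.3.** A uniformly random full point $\hat x$ of $S$ satisfies
$$\gamma\,\mathbb E f(\hat x)\le4\big(a(S)+\|x^*\|b(S)\big)\le4\,\mathrm{Gap}(S).$$
The $N$-estimate has expected absolute error at most $(B+2)\sigma/\sqrt N$.

*Proof.* By Assumption 1,
$$a(S)+\|x^*\|b(S)\ge\frac1m\sum_iw_i\langle\nabla F(x_i),x_i-x^*\rangle\ge\frac\gamma m\sum_{i:\,w_i=1}f(x_i).$$
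The errors in $a(S)$ and in the vector defining $b(S)$ are averages of at least $N$ martingale differences. Their second moments are at most $(B+1)^2\sigma^2$ and $\sigma^2$, respectively. ∎

### 3.2 One accelerated run

Algorithm 1 builds a certificate for a suitably rescaled objective. The variable $\alpha$ is both the mixing rate and the gradient step size. It changes only inside Algorithm 2, which shares the variables $\alpha$ and $k$.

> **Algorithm 1: Run$(y_0,n)$**
>
> Initialize: $N=An$, $\tau=N^{-1/2}$, $y=y_0$, $z=0$, $\alpha=1/8$, $k=0$, $S$ empty.
>
> For $t=1$ to $N$:
> 1. If $\|z\|>B$, fail. If $\alpha$ changed during the previous iteration, reset $y\leftarrow y_0$.
> 2. Let $\rho=(n\alpha)^{-1/2}$, $\ \tilde g=\widehat\nabla F(y)$, $\ w=\min\big\{1,\ \rho/\|y-z\|,\ \rho/(2\|\tilde g\|)\big\}$.
> 3. Draw $s\sim\mathrm{Exp}(1)$ and let $x=z+e^{-\alpha w\min\{s,1\}}(y-z)$.
> 4. If $s\le1$, call Test$(y,x)$. If $s>1$ or this call changed $\alpha$, set $y\leftarrow x$ and end the iteration.
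> 5. Append $(x,w)$ to $S$. Let $g=\widehat\nabla F(x)$, and let $\bar g$ be its projection onto the ball of radius $\rho/w$ about $0$. Set $z\leftarrow z-wg$ and $y\leftarrow x-\alpha w\bar g$.
> 6. Draw $x'$ uniformly from the segment $[x,y]$ and call Test$(x,x')$.
>
> Return $S$ if at least $N/4$ of its weights equal $1$. Otherwise fail.

> **Algorithm 2: Test$(u,v)$**
>
> Repeat the following comparison with fresh samples:
> - If $\|\widehat\nabla F(u)-\widehat\nabla F(v)\|\le\|u-v\|/(8\alpha)+\tau$, set $k\leftarrow k+1$ and return.
> - Otherwise, if $k>0$, set $k\leftarrow k-1$.
> - Otherwise set $\alpha\leftarrow\alpha/2$. If now $\alpha<1/n$, the whole run fails.

Let $n\ge8$. At most $2N$ comparisons end a call of Test, at most $2N$ decrease $k$, and at most $\log_2n$ halve $\alpha$. Hence a run makes at most $12N$ queries on any input. A returned list is always a certificate, because $\|z\|\le B$ and $w\|x-z\|\le\rho\le1$ whenever a pair is appended.

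**The role of the weight $w$.** Without convexity, $\nabla F(x)$ predicts $F(x)-F(y)$ only in expectation over $s$. That expectation may come from a narrow, steep part of the segment. Landing there triggers backtracking, and discarding the step then biases the estimate. For an ordinary momentum step, the bias grows with the ratio of the old $\alpha$ to the new one.

The weight limits each move to length $\alpha\rho=\sqrt{\alpha/n}$. At this length the bias is controlled by the new $\alpha$ alone, so the biases form a geometric series. It then remains to show that the limit is seldom active.

**Proposition 3.4.** The constants $A,B,\Lambda$ can be chosen so that the following holds. Suppose Assumptions 1–4 hold, $\|x^*\|\le1$, $\|y_0\|\le B+1$, $n\ge8$, and
$$L\le\frac{\gamma n}{16},\qquad\sigma+M\le\frac{\tau}{20},\qquad(1+L)f(y_0)\le1.\tag{2}$$
Then, with probability at least $0.95$, Run$(y_0,n)$ returns a certificate with $\mathrm{Gap}(S)\le\Lambda/(100N)$.

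We assume these hypotheses throughout this subsection, where the constants $C$ and those hidden in $\lesssim$ do not depend on $A$ or $B$.

Let $\alpha_*$ be the largest number in $\{1/8,1/16,\dots\}$ with $8L\alpha_*\le1$. Either $\alpha_*=1/8$, or $\alpha_*>1/(16L)\ge1/(\gamma n)$. The *ideal run* is Algorithm 1 with one change: whenever Test would halve $\alpha=\alpha_*$, it returns instead. It also makes at most $12N$ queries, and it satisfies
$$\frac8n\le\rho^2\le1,\qquad \rho^2\le\gamma\ \text{ after any change of }\alpha,\qquad\frac{f(y_0)}{\alpha}\le16.\tag{3}$$

**Lemma 3.5.** The actual and ideal runs coincide with probability at least $0.99$.

*Proof.* When $\alpha$ first equals $\alpha_*$, we have $k=0$. From then on, a comparison is unsuccessful only if the two sampling errors differ by more than $\tau-M$. By Chebyshev's inequality this has conditional probability at most $2\sigma^2/(\tau-M)^2<1/101$.

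Let $X$ count the successful comparisons minus the unsuccessful ones since that moment. Then $100^{-X}$ is a nonnegative supermartingale starting at $1$. The runs separate only if $X$ reaches $-1$, which has probability at most $1/100$ by the maximal inequality. ∎

From now on we study the ideal run. In an iteration, $y,z,\alpha,\rho$ denote the values in line 2, and $y_+,z_+,\alpha_+$ the values at its end. Put $\rho_+=(n\alpha_+)^{-1/2}$ and $G=\nabla F(x)$. An iteration is *recorded* if it reaches line 5, and *discarded* if $s\le1$ but it is not recorded.

Let $\varepsilon$ be $\tau$ plus the norms of the sampling errors in $\tilde g$, in $g$, and in the last comparison of each call of Test in the iteration. Samples that are not drawn are omitted, so this sum has at most seven terms. Define
$$\mathcal E=\varepsilon^2+B\rho_+\mathbf 1\{\alpha_+<\alpha\}.$$
The squared errors of all queries have expected sum at most $12N\sigma^2$. The values of $\rho_+$ at successive changes of $\alpha$ grow by factors of at least $\sqrt2$ and never exceed $1$. Summing over the executed iterations, we get
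$$\mathbb E\sum\varepsilon^2\le7(N\tau^2+12N\sigma^2)\le8,\qquad\mathbb E\sum\mathcal E\lesssim B.\tag{4}$$

**Lemma 3.6.** In a discarded iteration,
$$w\langle G,z-x\rangle\le C\mathcal E.\tag{5}$$
In a recorded iteration, $\|G-\tilde g\|\le\rho/8+\varepsilon$, $\ \|\bar g-G\|\le\varepsilon$, and
$$-w\langle\nabla F(x'),\bar g\rangle+\frac{w^2}2\|g\|^2\le-\frac3{16}w\|\bar g\|^2+C\mathcal E.\tag{6}$$

*Proof.* Suppose Test$(u,v)$ returns with step size $\alpha'$, and let $\xi_u,\xi_v$ be its last two errors. Then
$$\|\nabla F(u)-\nabla F(v)\|\le\frac{\|u-v\|}{8\alpha'}+\tau+\|\xi_u\|+\|\xi_v\|.\tag{7}$$
If the last comparison succeeded, this is the triangle inequality. Otherwise $\alpha'=\alpha_*$, and it follows from Assumption 2. We also have $\|x-y\|\le\alpha w\|y-z\|\le\alpha\rho$ and $w\|x-z\|\le\rho$.

Consider a discarded iteration. Since $z-x=\theta(z-y)$ for some $\theta\in(0,1]$,
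$$w\langle G,z-x\rangle=w\langle G-\nabla F(y),z-x\rangle+\theta w\langle\nabla F(y),z-y\rangle.$$
By (7), the first term is at most $\alpha\rho^2/(8\alpha_+)+\rho\varepsilon=\rho_+^2/8+\rho\varepsilon$. Assumption 1 gives $\langle\nabla F(y),z-y\rangle\le\langle\nabla F(y),z-x^*\rangle$, so the second term is at most
$$w(\|\tilde g\|+\varepsilon)\min\{\|z-x^*\|,\|z-y\|\}\le\frac{(B+1)\rho}2+\rho\varepsilon.$$
Since $\rho\le\rho_+\le1$ and $2\rho\varepsilon\le\rho^2+\varepsilon^2$, we obtain (5).

Now consider a recorded iteration, and let $\xi=g-G$. The first test left $\alpha$ unchanged, so (7) gives $\|G-\tilde g\|\le\rho/8+\varepsilon-\|\xi\|$. Using $\|\tilde g\|\le\rho/(2w)$ and the nonexpansiveness of projection,
$$\|\bar g-G\|\le\|\xi\|+(\|G\|-\rho/w)^+\le\varepsilon.$$
Hence $\|g\|\le\|\bar g\|+2\varepsilon$, which yields
$$\frac{w^2}2\|g\|^2\le\frac9{16}w\|\bar g\|^2+18\varepsilon^2.$$
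Applying (7) to the second test, with $\|x'-x\|\le\alpha w\|\bar g\|$, gives
$$-w\langle\nabla F(x'),\bar g\rangle\le-w\|\bar g\|^2+\frac{\alpha w^2\|\bar g\|^2}{8\alpha_+}+2w\|\bar g\|\varepsilon.$$
The middle term is at most $w\|\bar g\|^2/8$ if $\alpha_+=\alpha$. Otherwise it is at most $\rho_+^2/8$, because $w\|\bar g\|\le\rho$. The last term is at most $w\|\bar g\|^2/8+8\varepsilon^2$. Adding these bounds proves (6). ∎

Next we introduce two potentials,
$$Z(y,z)=\frac{f(y)}\alpha+\frac12\|z-x^*\|^2,\qquad H(y,z)=\frac{f(y)}\alpha+\frac12\|y-z\|^2.$$
The first controls the gap, and the second controls how often $\|y-z\|$ is large. Each reset may raise $H$ by a constant, which would cost a logarithm in total. To avoid this, we pass $H$ through the increasing concave function
$$\Psi(h)=\int_0^h\Big(1+\frac{\gamma v}{\rho^2}\Big)^{-1/2}dv\ \le\ \min\Big\{h,\ 2\rho\sqrt{h/\gamma}\Big\}.\tag{8}$$
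Put $\lambda=\Psi'(H(x,z))\in(0,1]$. Let $z_{\rm end}$ be the final value of $z$, and let $\sum_{\rm rec}$ denote a sum over the recorded iterations.

**Lemma 3.7.** We have
$$\mathbb E\Big[\|z_{\rm end}-x^*\|^2+\sum_{\rm rec}w\langle G,x-x^*\rangle+\sum_{\rm rec}w\|\bar g\|^2\Big]\lesssim B,\tag{9}$$
$$\mathbb E\sum_{\rm rec}\lambda\alpha w\|x-z\|^2\lesssim B^2.\tag{10}$$

*Proof.* Whether an iteration is executed is determined before it starts. All query points lie in a deterministic bounded set, so the expectations below are finite. Within an iteration, we evaluate $Z$, $H$ and $\Psi$ with the value of $\alpha$ from line 2.

For every $\varphi\in C^1[0,1]$,
$$\mathbb E\,\varphi(\min\{s,1\})-\varphi(0)=\int_0^1e^{-v}\varphi'(v)\,dv=\mathbb E\big[\mathbf 1\{s\le1\}\varphi'(s)\big].\tag{11}$$
We apply this along the curve $x(v)=z+e^{-\alpha wv}(y-z)$, whose velocity is $\alpha w(z-x(v))$. In a recorded iteration we use two more facts:

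- The sample $g$ is drawn after the decision to record, so its conditional mean is $G$.
- Given everything before line 6, the mean of $-w\langle\nabla F(x'),\bar g\rangle$ is $(f(y_+)-f(x))/\alpha$.

*The potential $Z$.* By (11), the move from $y$ to $x$ changes $Z$ in expectation by $\mathbb E[\mathbf 1\{s\le1\}w\langle G,z-x\rangle]$. In a recorded iteration, the update from $(x,z)$ to $(y_+,z_+)$ contributes the expectation of
$$-w\langle\nabla F(x'),\bar g\rangle-w\langle G,z-x^*\rangle+\frac{w^2}2\|g\|^2.$$
In every other iteration $(y_+,z_+)=(x,z)$. Lemma 3.6 therefore gives
$$\mathbb E[Z(y_+,z_+)-Z(y,z)]\le-\mathbb E\Big[\mathbf 1_{\rm rec}\,w\Big(\langle G,x-x^*\rangle+\frac3{16}\|\bar g\|^2\Big)\Big]+C\,\mathbb E\,\mathcal E.$$
A change of $\alpha$ followed by a reset raises $Z$ by at most $f(y_0)/\alpha_+$. By (3), these increments and the initial value of $Z$ sum to at most $33$. Summing over iterations and using (4) proves (9). All terms in (9) are nonnegative by Assumption 1.

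*The potential $\Psi(H)$.* By (11), the move from $y$ to $x$ contributes the expectation of
$$\mathbf 1\{s\le1\}\,\lambda\big(w\langle G,z-x\rangle-\alpha w\|x-z\|^2\big).$$
In a recorded iteration, $y_+-z_+=x-z+w(g-\alpha\bar g)$. Since $\bar g$ is a multiple of $g$ by a factor in $[0,1]$, we have $\|g-\alpha\bar g\|\le\|g\|$. With Young's inequality and $\alpha\le1/8$, this gives
$$\frac{\|y_+-z_+\|^2-\|x-z\|^2}2\le w\langle g,x-z\rangle+\frac{\alpha w}2\|x-z\|^2+\frac w{16}\|\bar g\|^2+\frac{w^2}2\|g\|^2.$$
By concavity, the update raises $\Psi(H)$ by at most $\lambda\,(H(y_+,z_+)-H(x,z))$, and $\lambda$ is determined before $g$ and $x'$ are drawn. The inner products with $x-z$ thus cancel in expectation, and Lemma 3.6 gives
$$\mathbb E\big[\Psi(H(y_+,z_+))-\Psi(H(y,z))\big]\le-\frac12\mathbb E\big[\mathbf 1_{\rm rec}\,\lambda\alpha w\|x-z\|^2\big]+C\,\mathbb E\,\mathcal E.$$
At the start and after each reset, $H\le16+(2B+1)^2/2\lesssim B^2$. By (8), the initial potential is $O(B^2)$, and a reset adds $O(B\rho_+/\sqrt\gamma)$. By (3), the latter terms form a geometric series with sum $O(B)$. Summing over iterations proves (10). ∎

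*Proof of Proposition 3.4.* We first count the recorded iterations with $w<1$. They are of two kinds.

Suppose $w=\rho/(2\|\tilde g\|)$. By Lemma 3.6, $\|\bar g\|+2\varepsilon\ge\rho/(2w)-\rho/8\ge3\rho/(8w)$. Hence
$$2w\|\bar g\|^2+8\varepsilon^2\ge\frac{9\rho^2}{64}\ge\frac1n.$$
By (4) and (9), the expected number of such iterations is $O(Bn)$.

Suppose $w=\rho/\|y-z\|$. If $\gamma wf(x)\ge1/n$, the iteration contributes at least $1/n$ to the first sum in (9). Otherwise, since $\|x-z\|\le\rho/w$,
$$\lambda^{-2}=1+\gamma nf(x)+\frac{\gamma\|x-z\|^2}{2\rho^2}\le1+\frac1w+\frac1{2w^2}\le\frac4{w^2}.$$
We also have $\|x-z\|^2\ge e^{-1/4}\rho^2/w^2$, so $\lambda\alpha w\|x-z\|^2\ge3\alpha\rho^2/8=3/(8n)$. By (9) and (10), the expected number of iterations of this second kind is $O(B^2n)$.

Next we bound the gap. Let
$$U=\sum_{\rm rec}w\langle G,x-x^*\rangle+2\Big\|\sum_{\rm rec}wG\Big\|\ge0.$$
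We have $\sum_{\rm rec}wG=-z_{\rm end}-\sum_{\rm rec}w(g-G)$, and the last sum has second moment at most $N\sigma^2\le1$. Thus (9) gives $\mathbb E\,U\lesssim B$. A returned certificate has at least $N/4$ entries, so its gap is at most $4U/N$.

We now fix the constants so that each of the following events has probability at most $0.01$.

1. The actual and ideal runs differ. This is Lemma 3.5.
2. The ideal run fails in line 1. By (9), this has probability $O(B/(B-1)^2)$. Fix $B$ large.
3. Fewer than $N/2$ of the $N$ variables $s$, drawn in advance, are at most $1$. Each is at most $1$ with probability above $0.63$, so a large $A$ suffices.
4. More than $N/4$ iterations are discarded or are recorded with $w<1$. Their expected number is at most $\log_2n+O(B^2n)$, so again a large $A$ suffices. Fix $A$.
5. $U>\Lambda/400$. Fix $\Lambda$ large.

If none of these events occurs, the run returns a certificate with the stated gap. ∎

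### 3.3 The adaptive method

Condition (2) concerns the scale of the objective. The right scale can be read from the current certificate.

> **Algorithm 3: Adaptive acceleration** (for $R=1$)
>
> Initialize: $S=\{(0,1)\}$.
>
> For $n=8,16,32,\dots$, with $N=An$:
> 1. Let $c$ be the $N$-estimate of $\mathrm{Gap}(S)$. If $c\le0$, end the round.
> 2. Let $Q=cN/\Lambda$, and let $y_0$ be a uniformly random full point of $S$.
> 3. Call Run$(y_0,n)$ with the oracle $\widehat\nabla F/Q$.
> 4. If it returns $S'$ and the $N$-estimate of $\mathrm{Gap}(S')$ is less than $c$, set $S\leftarrow S'$.

Both estimates refer to the unscaled $F$. A round uses at most $16An$ queries, so the rounds up to $n$ use at most $32An$. Let $S_T$ be the certificate held after the last round with $32An\le T$, or the initial certificate if there is no such round. The output $\hat x_T$ is a uniformly random full point of $S_T$.

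*Proof of Theorem 3.1.* Put
$$r_n=\frac L{\gamma n^2}+\frac{\sigma+M}{\sqrt n}.$$
Consider round $n$. Let $\Gamma$ and $\Gamma_+$ be the gaps of $S$ before and after it. Let $\Gamma'=\mathrm{Gap}(S')$, and let $\zeta,\zeta'$ be the absolute errors of the two estimates. If there is no $S'$, set $\Gamma'=\infty$ and $\zeta'=0$. The selection rule and Lemma 3.3 give
$$\Gamma_+\le\min\{\Gamma,\Gamma'\}+\zeta+\zeta',\qquad\mathbb E[\zeta+\zeta']\lesssim r_n.$$

Let $K$ be a large absolute constant. If $c\le Kr_n$ or $\Gamma>2c$, then $\Gamma\le Kr_n+2\zeta$.

Suppose instead that $c>Kr_n$ and $\Gamma\le2c$. Then
$$L\le\frac{\gamma cn^2}K,\qquad\sigma+M\le\frac{c\sqrt n}K,\qquad Q=\frac{cN}{\Lambda}\ge\frac{cn}\Lambda.$$
For $K\ge20\Lambda$, the first two conditions of (2) hold for $F/Q$. By Lemma 3.3 and Markov's inequality, $f(y_0)\le800c/\gamma$ with conditional probability at least $0.99$. In that case
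$$Lf(y_0)\le\frac{800\Lambda^2}KQ^2.$$
Moreover, (1) shows that $f(y_0)\le2(B+2)M$ or $f(y_0)\le2(B+2)^2L$. These alternatives give, respectively,
$$f(y_0)\le\frac{2(B+2)\Lambda}KQ\qquad\text{or}\qquad f(y_0)^2\le\frac{1600(B+2)^2\Lambda^2}KQ^2.$$
For large $K$ we conclude that $(1+L/Q)f(y_0)/Q\le1$, which is the third condition. By Proposition 3.4, with conditional probability at least $0.94$,
$$\Gamma'\le\frac{Q\Lambda}{100N}=\frac c{100}\le\frac{\Gamma+\zeta}{100}.$$

Combining the cases yields
$$\mathbb E\,\Gamma_+\le0.07\,\mathbb E\,\Gamma+Cr_n.$$
The initial gap is $\|\nabla F(0)\|\le L+M\lesssim r_4$, and $r_{n/2}\le4r_n$. By induction, the expected gap after round $n$ is $O(r_n)$. If $S_T$ comes from round $n$, then $n>T/(64A)$. If it is the initial certificate by default, then $T<256A$. Undoing the normalization, for every real $T>0$,
$$\mathbb E\big[a(S_T)+R\,b(S_T)\big]\lesssim\frac{LR^2}{\gamma T^2}+\frac{(\sigma+M)R}{\sqrt T}.\tag{12}$$
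Lemma 3.3 now gives the rate, and every full point has norm at most $(B+1)R$. ∎

## 4 Optimality of the rate for $\gamma$-quasar convex and smooth minimization

By (1), the output of Algorithm 3 also satisfies $f(\hat x_T)\lesssim LR^2$ under Assumption 2'. The next theorem therefore matches Theorem 3.1 for all values of $\gamma,L,\sigma,R$ and $T$.

**Theorem 4.1.** Fix $\gamma\in(0,1]$, $L,R>0$, $\sigma\ge0$ and an integer $T\ge1$, and let $d$ be large enough in terms of $T$. For every randomized algorithm making $T$ queries, there is an instance satisfying Assumptions 1, 2', 3 and 4 with $\|x^*\|\le R$ on which its output $\hat x$ satisfies
$$\mathbb E\,f(\hat x)\gtrsim\min\Big\{LR^2,\ \frac{LR^2}{\gamma^2T^2}+\frac{\sigma R}{\gamma\sqrt T}\Big\}.$$

The proof is in Appendix A. For the first term, it adapts the chain of Hinder et al. (2020) to the random rotation method (Woodworth and Srebro, 2016; Carmon et al., 2020). For the second, it hides a narrow well behind an oracle that is rarely informative, a type of oracle used by Arjevani et al. (2023).

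## 5 Acceleration on $\mathbb R^d$ without a distance bound

The methods of Liu et al. (2023) take an arbitrary scale $\eta$ in place of $R$. With exact gradients we can do the same.

**Theorem 5.1.** Suppose Assumptions 1 and 2' hold and gradients are exact. There is an algorithm whose only inputs are $\eta>0$ and a budget $T\ge2$, and whose output satisfies
$$\mathbb E\,f(\hat x)\lesssim\kappa^3\log^4(2\kappa)\,\frac{L\eta^2}{\gamma^2T^2},\qquad\kappa=\max\Big\{1,\frac{\|x^*\|}\eta\Big\}.$$

This algorithm is unchanged when $F$ is multiplied by a positive number. The accelerated method of Liu et al. (2023) with that property requires convexity, and its constant is exponential in $\kappa^2$.

With noise of finite variance, no result of this form is possible, whatever the dependence on $\|x^*\|$.

**Proposition 5.2.** There is no algorithm, finite-valued function $\Phi$ and sequence $\delta_T\to0$ such that, for every budget $T$,
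$$\mathbb E\,f(\hat x)\le\Phi(|x^*|)\big(\delta_T+\sigma/\sqrt T\big)$$
for all convex $1$-smooth $F:\mathbb R\to\mathbb R$ with a minimizer $x^*$ and all oracles satisfying Assumptions 3 and 4 with unknown $\sigma$.

The argument is of the kind used by Attia and Koren (2024) and Khaled and Jin (2024). It does not conflict with Liu et al. (2023), who assume lighter tails. Conversely, running Algorithm 3 with $R=R(T)\to\infty$ loses only an arbitrarily slowly growing factor once $R(T)\ge\|x^*\|$. Both results of this section are proved in Appendix B.

## 6 Conclusion and Future Work

We determined the minimax rate of stochastic smooth quasar convex minimization and showed that it is attainable without knowing $\gamma$, $L$ or $\sigma$. The method was designed for the analysis: its constants are large, it stores $O(T)$ points, and it returns a random stored point. It remains open whether a single loop with constant memory can attain the same rate at its last iterate. The optimal dependence on $\kappa$ in Theorem 5.1 is also open.

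## A Missing proofs from Section 4

It suffices to prove the lower bounds $\min\{LR^2,LR^2/(\gamma T)^2\}$ and $\min\{LR^2,\sigma R/(\gamma\sqrt T)\}$ separately. In each case we use a random instance, and averaging yields a fixed one. We treat the output as query $T+1$. Both constructions use the even function
$$\phi(v)=\begin{cases}8v^2&|v|\le1/4,\\1-8(1/2-|v|)^2&1/4\le|v|\le1/2,\\1&|v|\ge1/2.\end{cases}$$
Its derivative is $16$-Lipschitz, $v\phi'(v)\ge0$, and $\phi(v)\le8v^2$.

### A.1 The smoothness term

Put
$$\ell=2(T+1),\qquad\delta=\frac1{16\ell},\qquad\mu=\min\{1,(256\gamma\ell)^{-2}\},\qquad q(v)=\big((|v|-\delta)^+\big)^2.$$
Let $u_1,\dots,u_\ell$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $x^*=\sum_iu_i$. With $v_0=0$ and $v_i=1-\langle u_i,x\rangle$, define
$$P(x)=\sum_{i=1}^\ell q(v_i-v_{i-1}),\qquad h(x)=P(x)+\mu\sum_{i=1}^\ell\phi(v_i).$$
Then $h$ is nonnegative and $24$-smooth, and $h(x^*)=0$.

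*Quasar convexity.* Since $vq'(v)\ge2q(v)$,
$$\langle\nabla h(x),x-x^*\rangle\ge2P(x)+\mu\sum_iv_i\phi'(v_i).$$
If all $|v_i|\le1/4$, the right side equals $2h(x)$. Otherwise let $j$ be the first index with $|v_j|>1/4$, let $i<j$ be the last earlier index with $|v_i|\le1/8$, and put $m=j-i$. By Cauchy–Schwarz, $P(x)\ge(1/8-m\delta)^2/m\ge1/(256m)$. Each of the $m-1$ intermediate coordinates has $v\phi'(v)\ge1/4$. Hence
$$\langle\nabla h(x),x-x^*\rangle\ge P(x)+\frac1{256m}+\frac{\mu(m-1)}4\ge P(x)+\frac{\sqrt\mu}{256}\ge P(x)+\gamma\mu\ell\ge\gamma h(x).$$

*Distant queries.* Let $\chi(x)=\chi_0(\|x\|/\sqrt\ell)$, where $\chi_0$ is a fixed smooth nondecreasing function equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define
$$F(x)=(1-\chi(x))h(x)+27\chi(x)\|x\|^2.$$
For $\|x\|\ge2\sqrt\ell=2\|x^*\|$, we have
$$h(x)\le12\|x-x^*\|^2\le27\|x\|^2,\qquad\langle x,x-x^*\rangle\ge\|x\|^2/2.$$
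The term containing $\nabla\chi$ therefore contributes nonnegatively to $\langle\nabla F(x),x-x^*\rangle$, and the other two terms contribute at least $\gamma F(x)$. So $F$ is $\gamma$-quasar convex, with $F\ge h$ and $F(x^*)=0$.

Where $\chi$ varies, both blended functions are $O(\ell)$ and their gradients are $O(\sqrt\ell)$, while $\|\nabla\chi\|=O(\ell^{-1/2})$ and $\|\nabla^2\chi\|=O(1/\ell)$. Thus $F$ is $O(1)$-smooth.

*Hardness.* Obtain $F_t$ from $F$ by replacing $q(v_i-v_{i-1})$ with $0$ and $\phi(v_i)$ with $1$ for all $i>t$. It depends only on $u_1,\dots,u_t$. Call $x$ *$t$-good* if $\|x\|\ge3\sqrt\ell$, or if $|\langle u_i,x\rangle|<\delta/2$ for all $i\ge t$. At a $t$-good point, $\nabla F=\nabla F_t$.

Run the algorithm while answering query $x_t$ by $\nabla F_t(x_t)$. Then $x_t$ is determined by the algorithm's seed and $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell$. By Chebyshev's inequality, $x_t$ fails to be $t$-good with probability at most $36\ell^2/(\delta^2(d-\ell))$.

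For large $d$, all $T+1$ points are good with probability at least $1/2$. On that event the run equals the run on $F$, and $F(x_{T+1})\ge\mu\ell/2$. Since $\|x^*\|^2=\ell$, rescaling to smoothness $L$ and radius $R$ gives an expected error of order at least
$$\mu LR^2\gtrsim LR^2\min\{1,(\gamma T)^{-2}\}.$$

### A.2 The noise term

By scaling, take $R=1$. Let $x^*$ be uniform on the unit sphere, and put
$$\epsilon=\min\Big\{\frac L{32},\frac\sigma{16\gamma\sqrt{2T}}\Big\},\qquad\mu=16\gamma\epsilon,\qquad F(x)=\frac\mu2\|x-x^*\|^2+\epsilon\,\phi(\|x-x^*\|).$$
The smoothness constant is at most $\mu+16\epsilon\le L$. Since $\phi(v)\le8v^2$,
$$\gamma F(x)\le\mu\|x-x^*\|^2\le\langle\nabla F(x),x-x^*\rangle.$$
The oracle returns $\nabla F(x)+\mu(1-\beta/p)x^*$, where $\beta$ is a fresh Bernoulli variable with mean $p=1/(2T)$. It is unbiased, and its variance is at most $2T\mu^2\le\sigma^2$. If $\beta=0$ and $\|x-x^*\|\ge1/2$, the answer is $\mu x$.

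Run the algorithm on the answers $\mu x$. Its $T+1$ points are independent of $x^*$. A point $x$ within distance $1/2$ of $x^*$ has $\langle x/\|x\|,x^*\rangle^2\ge3/4$, which has probability at most $4/(3d)$. Also, all $T$ Bernoulli variables vanish with probability at least $1/2$.

Thus, for large $d$, with probability at least $1/4$ this run is the true one and its output satisfies $F(\hat x)\ge\epsilon$. This completes the proof of Theorem 4.1. ∎

## B Missing proofs from Section 5

### B.1 Proof of Theorem 5.1

For $i=1,2,\dots$, run Algorithm 3 with radius $R_i=2^i\eta$ and budget $T/(4i^2)$. Let $S^{(i)}$ be its certificate in the original coordinates. All but finitely many copies make no query and return $\{(0,1)\}$. Together with one query at the origin, the total cost is at most $T$, and we know every $a(S^{(i)})$ and $b(S^{(i)})$ exactly. Select the certificate minimizing
$$J(S)=a(S)^++\eta\,b(S),$$
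and output a uniformly random full point of it.

The first inequality of Lemma 3.3 holds whatever radius was used. For every candidate it gives
$$0\le\frac\gamma4\,\mathbb E[f(\hat x)\mid S]\le a(S)+\|x^*\|b(S)\le\kappa J(S).$$
Now take $i=\lceil\log_2(2\kappa)\rceil$, so that $2\kappa\eta\le R_i\le4\kappa\eta$, and write $a,b$ for the values at $S^{(i)}$. Since $a\ge-\|x^*\|b\ge-R_ib/2$, both $a^+$ and $\eta b$ are at most $a+R_ib$. By (12),
$$\mathbb E\,J(S^{(i)})\lesssim\frac{LR_i^2\,i^4}{\gamma T^2}.$$
The selected certificate has a value of $J$ no larger than this one, and the theorem follows. ∎

### B.2 Proof of Proposition 5.2

Suppose such an algorithm exists. For $D>2$, let
$$F_0(x)=\sqrt{1+x^2},\qquad F_D(x)=F_0(x-D).$$
Both functions are convex and $1$-smooth. On $F_D$ with exact gradients, the expected error tends to zero. So for large $T$ the output is at least $D/2$ with probability at least $3/4$.

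For $F_0$, use the oracle
$$F_D'(x)+\frac\beta p\big(F_0'(x)-F_D'(x)\big),$$
where $\beta$ is a fresh Bernoulli variable with mean $p=1/(2T)$. It is unbiased and satisfies Assumption 4 with $\sigma^2=8T$. With probability at least $1/2$, independently of the algorithm's seed, all its answers equal $F_D'$.

The expected error on $F_0$ is therefore at least $\frac38(D/2-1)$. The assumed guarantee bounds it by $\Phi(0)(\delta_T+\sqrt8)$. Taking first $D$ and then $T$ large gives a contradiction. ∎
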